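# A Short Proof of End-to-End Privacy for Collaborative Learning with Linear Communication Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

PICO, a protocol of Lu, Sami and Güler, lets $N$ clients train a logistic regression model with communication linear in $N$. Its main guarantee is that a coalition of at most $T$ clients learns nothing about the other datasets beyond the final model. We prove this guarantee with a single change of variables. After the change, everything the coalition sees is an explicit function of its own data, the final model, and independent uniform noise. The proof uses only polynomial interpolation and a right inverse of one public matrix. It covers all five stages of the unmodified protocol, the recovery of the final model, client dropouts, and arbitrarily correlated datasets.

## 1 INTRODUCTION

In privacy-preserving collaborative learning, several data owners fit one model while each keeps its records secret. Lagrange coding (Yu et al., 2019) makes this possible against computationally unbounded adversaries, and it divides the gradient computation among the clients (So et al., 2020). PICO (Lu et al., 2023) lowers the communication of this approach from quadratic to linear. It does so by assembling long random masks, offline, from short pieces contributed by all clients.

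**The difficulty in proving privacy.** These masks are not one-time pads. The adversaries contribute to each mask, hold evaluations of every other contribution, and hold shares of a second, correlated mask. The values being masked also depend on all earlier rounds. Lu et al. (2023, Appendix D) handle these dependencies by matching upper and lower bounds on conditional entropies. The calculation occupies their equations (42)–(172). It treats the three setup stages and leaves the two training stages to analogy.

**Contributions.** We avoid conditioning on what the adversaries have seen. The honest contributions span the space of masks, so the value being masked can be split into pieces and absorbed into those contributions. It then cancels from the broadcast. Its only remaining trace is in evaluations that the adversaries already hold.

- We describe label encoding, model encoding and degree reduction as three instances of one operation (Section 4).
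- We prove the privacy theorem of Lu et al. (2023, Theorem 1) for all stages and rounds at once. The whole argument is Appendix A, and it computes no entropy.
- The proof includes the shares revealed during final recovery and the encoded label vectors sent to the adversaries. Neither appears in the message lists of the original calculation.

## 2 RELATED WORK

**Coded learning.** PICO builds on COPML (So et al., 2020). It uses the secret sharing of Shamir (1979) together with Lagrange coding, which is a form of the packed sharing of Franklin and Yung (1992). Our comparisons and equation numbers refer to the conference paper. The text of the journal version (Lu et al., 2024) was not available to us.

**Secure multi-party computation.** Damgård and Nielsen (2007) extract pairs of random sharings with a Vandermonde matrix and use them to reduce degrees. Goyal et al. (2022) study general transformations between sharings, and Section 4 takes that point of view. We also use two classical facts from the analysis of the protocol of Ben-Or et al. (1988), for which see Asharov and Lindell (2017). Any $T$ shares of a fresh sharing are uniform, and $T$ shares together with the output determine the last polynomial opened.

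**Coupling proofs.** The closest argument we know is that of Kim et al. (2026, Section V-A), for a different protocol of Damgård–Nielsen type. They first find the conditional distribution of each pair of masks given the adversaries' shares, and show that extraction preserves it. They then construct a linear lift vanishing at the adversaries' points, and translate the masks to maintain an invariant between a real and a simulated execution. We also translate masks, but we translate the individual contributions before extraction, and we let the adversaries' evaluations move. This removes the conditional distributions, the extraction lemma, the lift, and the second execution.

## 3 PROBLEM FORMULATION

**Collaborative logistic regression.** All arithmetic is in a finite field $\mathbb F_q$. Client $i\in[N]$ holds data $\mathcal D_i=(\mathbf X_i,\mathbf y_i)$, consisting of an $m_i\times d$ feature matrix and its labels. The sizes are public, and $\mathcal D=(\mathcal D_1,\dots,\mathcal D_N)$ has an arbitrary joint distribution. Stacking the local data gives $\mathbf X$ and $\mathbf y$. Training performs $J\ge1$ updates

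$$\mathbf w^{(t+1)}=a_t\mathbf w^{(t)}-\mathbf X^\top \hat g_t(\mathbf X\mathbf w^{(t)})+b_t\mathbf X^\top\mathbf y. \tag{1}$$

Here $a_t,b_t$ are public scalars, and $\hat g_t$ is a public polynomial of degree at most $r$, applied entrywise, with $r\geq 1$.

The update in Lu et al. (2023, eq. (26)) has $a_t=1$, $b_t=\eta/\sum_i m_i$ and $\hat g_t=b_t\hat g$, where $\eta$ is the learning rate and $\hat g$ approximates the sigmoid. Their analysis runs this update on integers inside a large field, and clearing denominators again gives the form (1). The truncation used in their experiments is outside their theorem and ours.

**Threat model.** A fixed set $\mathcal T$ of at most $T$ clients follows the protocol and pools its information. The remaining clients form the honest set $\mathcal H$. Clients have private channels and a broadcast channel. Setup and offline messages are exchanged before training. In each training round, the broadcasts of up to $D$ clients may be missing, according to an arbitrary fixed pattern.

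**Information-theoretic privacy.** Let $\mathcal M_{\mathcal T}$ be everything the adversaries receive or generate, including their randomness. The goal is to prove

$$I\big(\mathcal D_{\mathcal H};\mathcal M_{\mathcal T}\,\big|\,\mathcal D_{\mathcal T},\mathbf w^{(J)}\big)=0. \tag{2}$$

## 4 PICO FRAMEWORK

This section restates the protocol of Lu et al. (2023) in polynomial notation.

**Parameters.** Let $K\ge1$ be the parallelization parameter and put $L=K+T-1$. The protocol assumes that $K$ divides each $m_i$, that $K(N-T)$ divides $d$, and that

$$N-D\ge(2r+1)L+1. \tag{3}$$

It fixes distinct points $\alpha_1,\dots,\alpha_N,\beta_1,\dots,\beta_{K+T}$, and distinct nonzero points $\gamma_1,\dots,\gamma_N$. It also fixes an $(N-T)\times N$ MDS matrix $\mathbf M$, meaning that any $N-T$ columns are linearly independent. Write $\mathbf M_i$ for the Kronecker product of column $i$ with an identity matrix of the appropriate size. Thus $\sum_i\mathbf M_i\mathbf x_i$ combines $N$ vectors into one that is $N-T$ times as long.

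**Encodings.** Polynomials have vector or matrix coefficients.

- A *Shamir encoding* of $s$ is a polynomial $f$ of degree at most $T$ with $f(0)=s$. The share of client $j$ is $[f]_j=f(\gamma_j)$.
- A *Lagrange encoding* of $s=(s_1,\dots,s_K)$ is a polynomial $f$ of degree at most $L$ with $f(\beta_k)=s_k$ for $k\in[K]$. The share of client $j$ is $[f]_j=f(\alpha_j)$.

Let $E(s)$ be the constant encoding in the first case, and the encoding that vanishes at $\beta_{K+1},\dots,\beta_{K+T}$ in the second. A client *deals* $f$ by sending $[f]_j$ privately to each client $j$, itself included. It *shares* $s$ by dealing $E(s)+f_0$, where $f_0$ is a fresh, uniformly random encoding of zero. All random draws are independent of each other and of the data.

**Conversion.** Suppose the clients hold evaluations $[p]_j$ of a polynomial $p$ of degree at most $e$, with coefficients in $\mathbb F_q^n$. Let $\Lambda(p)$ be a prescribed list of linear combinations of values of $p$. The following operation gives them shares of an encoding of $\Lambda(p)$. Matrices act on lists componentwise.

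**(Offline)** Client $i$ draws a uniform polynomial $\rho_i$ of degree at most $e$, with coefficients in $\mathbb F_q^{n/(N-T)}$, and deals it at the points used for $p$. It then shares $\Lambda(\rho_i)$, using an encoding $\sigma_i$. Put $\rho=\sum_i\mathbf M_i\rho_i$.

**(Online)** Client $j$ broadcasts $[p-\rho]_j$. Every client interpolates $p-\rho$ and computes its share of

$$\sum_i\mathbf M_i\sigma_i+E\big(\Lambda(p-\rho)\big). \tag{4}$$

Table 1 lists the three conversions in PICO. In each of them, the original description specifies $\rho_i$ by $e+1$ independent uniform values or coefficients, so $\rho_i$ is uniform as stated.

*Table 1: The three conversions. The last column refers to Lu et al. (2023).*

| Conversion | Degree $e$ | Input points | $\Lambda(p)$ | Output | Equations |
|---|---|---|---|---|---|
| Label | $L$ | $\alpha_j$ | $(p(\beta_1),\dots,p(\beta_K))$ | Shamir | (9)–(15) |
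| Model | $T$ | $\gamma_j$ | $(p(0),\dots,p(0))$ | Lagrange | (18)–(24) |
| Gradient | $(2r+1)L$ | $\alpha_j$ | $\sum_{k\in[K]}p(\beta_k)$ | Shamir | (27)–(33) |

Stages 1–3 below run once. Stages 4 and 5 run for $t=0,\dots,J-1$.

**1. Dataset Encoding.** Client $i$ regards $\mathbf X_i$ as a list of $K$ row blocks. It draws a uniform $\mathbf R_i$ of the same shape, shares it using a Lagrange encoding $u_i$, and broadcasts $\mathbf X_i-\mathbf R_i$. Stacking the polynomials $u_i+E(\mathbf X_i-\mathbf R_i)$ gives a polynomial $u$. The matrices $u(\beta_1),\dots,u(\beta_K)$ partition the rows of $\mathbf X$.

**2. Label Encoding.** Client $i$ splits $\mathbf X_i^\top\mathbf y_i$ into $K$ blocks and shares them using a Lagrange encoding $\ell_i$. The clients apply the label conversion to $\sum_i\ell_i$. Concatenating the output blocks gives a Shamir encoding $Y$.

**3. Model Initialization.** Client $i$ draws a uniform $\mathbf w_i^{(0)}\in\mathbb F_q^{d/(N-T)}$ and shares it using a Shamir encoding $W_i$. Then $W^{(0)}=\sum_i\mathbf M_iW_i$ encodes the initial model $\mathbf w^{(0)}=\sum_i\mathbf M_i\mathbf w_i^{(0)}$.

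**4. Model Encoding.** The model conversion turns $W^{(t)}$ into a Lagrange encoding $v$.

**5. Gradient Computing and Model Update.** From $[u]_j$ and $[v]_j$, client $j$ computes the value at $\alpha_j$ of $h=u^\top\hat g_t(uv)$. This polynomial has degree at most $(2r+1)L$. The gradient conversion turns $h$ into a Shamir encoding $G$, and each client computes its share of $W^{(t+1)}=a_tW^{(t)}-G+b_tY$.

**Final Model Recovery.** The clients reveal their shares of $W^{(J)}$ and interpolate $W^{(J)}(0)$.

In every stage, a client computes its shares of $u$, $\sum_i\ell_i$, $Y$, $W^{(t)}$, $v$, $h$ and $G$ from the values dealt to it and the earlier broadcasts alone. We call this property *locality*.

## 5 THEORETICAL ANALYSIS

The theorems in this section are due to Lu et al. (2023). Our contribution is the proof of the first, and we include the other two for completeness.

**Theorem 1.** *(Information-theoretic privacy) For every distribution of the data and every set $\mathcal T$ with $|\mathcal T|\le T$, PICO satisfies*

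$$I\big(\mathcal D_{\mathcal H};\mathcal M_{\mathcal T}\,\big|\,\mathcal D_{\mathcal T},\mathbf w^{(J)}\big)=0.$$

*Proof.* See Appendix A. □

**Theorem 2.** *(Communication complexity) Let $m_i=m$ for all $i$, and count each broadcast once. PICO sends $O(Ndm+\frac{N^2}{K}d+NdJ)$ field elements online and $O(\frac{N^2}{K}dm+\frac{N^2}{N-T}dJ)$ offline. For $K=\Theta(N)$, the total is $O(Ndm+NdJ)$.*

*Proof.* See Appendix B. □

**Theorem 3.** *(Recovery threshold and correctness) Under (3), PICO outputs the model $\mathbf w^{(J)}$ defined by (1). In particular, its output is a function of $\mathcal D$ and $\mathbf w^{(0)}$.*

*Proof.* By (3), every interpolation has enough points. The polynomial (4) encodes

$$\sum_i\mathbf M_i\Lambda(\rho_i)+\Lambda(p-\rho)=\Lambda(p).$$

Hence $Y(0)=\mathbf X^\top\mathbf y$. If $W^{(t)}(0)=\mathbf w^{(t)}$, then $v(\beta_k)=\mathbf w^{(t)}$ for all $k\in[K]$, so $G(0)=\sum_{k\in[K]}h(\beta_k)=\mathbf X^\top\hat g_t(\mathbf X\mathbf w^{(t)})$. Thus $W^{(t+1)}(0)=\mathbf w^{(t+1)}$, and induction finishes the proof. □

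**Remark 1.** Lu et al. (2023, eq. (12)) specify an MDS matrix with entries $\lambda_a^{i-1}$, where the $\lambda_a$ are distinct. The MDS property, which both their proof and ours use, does not follow from distinctness.

For example, take $N=4$, $K=T=1$, $d=3$ and $(\lambda_1,\lambda_2,\lambda_3)=(1,2,-3)$. The row vector $\mathbf c=(5,-4,-1)$ annihilates columns 1, 2 and 4. Client 3 therefore knows $\mathbf c\rho$ and learns $\mathbf c\mathbf X^\top\mathbf y$ in Stage 2.

A valid choice is $\lambda_a=\xi^{a-1}$, where $\xi$ generates $\mathbb F_q^\times$. Since $q>N$, any $N-T$ columns then form a Vandermonde matrix with distinct nodes $\xi^{i-1}$.

## 6 CONCLUSION

The privacy of PICO follows from absorbing each masked polynomial into the honest contributions to its mask. The proof uses only the degree bound and the locality of the gradient computation. It therefore applies equally to linear regression and to other polynomial updates assembled from the same conversions.

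## SUPPLEMENTARY MATERIAL

## A INFORMATION-THEORETIC PRIVACY

*Proof of Theorem 1.* Dropouts only remove messages, so we may assume there are none. Fix a set $\mathcal S\supseteq\mathcal T$ of exactly $T$ clients. The clients in $\mathcal S\setminus\mathcal T$ still count as honest.

Since $\mathbf M$ is MDS and $|\mathcal H|\ge N-T$, its honest columns have a right inverse. So, for each block size, there are fixed matrices $\mathbf B_i$ with

$$\sum_{i\in[N]}\mathbf M_i\mathbf B_i=\mathbf I,\qquad \mathbf B_i=0\ \text{ for } i\in\mathcal T. \tag{5}$$

In each conversion, with input $p$, make the change of variables

$$\rho_i'=\rho_i-\mathbf B_i\,p. \tag{6}$$

Let $\Omega$ be all the randomness drawn by the adversaries. Let $U$ list the following for every honest client $i$:

- **(a)** the matrix $\mathbf X_i-\mathbf R_i$;
- **(b)** the polynomial $\rho_i'$ of each conversion;
- **(c)** the tuple $([f]_j)_{j\in\mathcal S}$ for each encoding $f$ that it creates by sharing, namely $u_i$, $\ell_i$, $W_i$ and each $\sigma_i$.

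**Step 1: $(\Omega,U)$ is independent of $(\mathcal D,\mathbf w^{(J)})$.** Draw $\mathcal D$ and $\Omega$ first, and then the honest vectors $\mathbf w_i^{(0)}$. By (5), the map from these vectors to $\sum_{i\in\mathcal H}\mathbf M_i\mathbf w_i^{(0)}$ is onto. Hence $\mathbf w^{(0)}$ is uniform given $(\mathcal D,\Omega)$.

Make the remaining draws in the order of Section 4, postponing each offline draw until the step that uses it. This does not change their joint distribution. Each draw produces one entry of $U$, and that entry is uniform given everything drawn earlier:

- In (a) and (b), the entry is, up to sign, a fresh uniform element of a vector space shifted by an already determined element of that space.
- In (c), the encoding is uniform among those of an already determined secret. By interpolation, these encodings correspond bijectively to their $T$ shares at $\mathcal S$.

Thus $\mathcal D$, $\Omega$, $\mathbf w^{(0)}$ and $U$ are mutually independent. The claim follows because $\mathbf w^{(J)}$ is a function of $(\mathcal D,\mathbf w^{(0)})$, by Theorem 3.

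**Step 2: $\mathcal M_{\mathcal T}$ is a function of $(\mathcal D_{\mathcal T},\Omega,U,\mathbf w^{(J)})$.** We compute, in protocol order, every broadcast and every value dealt to $\mathcal S$.

Everything the adversaries deal, and their Stage 1 broadcasts, is determined by $(\mathcal D_{\mathcal T},\Omega)$. The honest Stage 1 broadcasts are listed in (a), and the values that honest clients send to $\mathcal S$ by sharing are listed in (c).

Before final recovery, this leaves only the values $[\rho_i]_j$ and the broadcasts in each conversion. There we know every $\rho_i'$, from (b) or from $\Omega$. By locality, the messages already computed give $[p]_j$ for $j\in\mathcal S$. Equations (5) and (6) then supply both kinds of message:

$$[\rho_i]_j=[\rho_i']_j+\mathbf B_i[p]_j\quad(j\in\mathcal S),\qquad\qquad p-\rho=-\sum_{i\in[N]}\mathbf M_i\rho_i'.$$

At final recovery, locality gives the $T$ shares of $W^{(J)}$ at $\mathcal S$. Together with $W^{(J)}(0)=\mathbf w^{(J)}$, they determine this polynomial of degree at most $T$, and hence every revealed share. Since $\mathcal T\subseteq\mathcal S$, we have obtained all of $\mathcal M_{\mathcal T}$.

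**Conclusion.** Applying data processing with Step 2, and then Step 1,

$$I\big(\mathcal D_{\mathcal H};\mathcal M_{\mathcal T}\,\big|\,\mathcal D_{\mathcal T},\mathbf w^{(J)}\big)\le I\big(\mathcal D_{\mathcal H};\Omega,U\,\big|\,\mathcal D_{\mathcal T},\mathbf w^{(J)}\big)=0.\qquad\square$$

## B COMMUNICATION COMPLEXITY

*Proof of Theorem 2.* As in Lu et al. (2023), we count the field elements sent by one client.

Offline, it sends $Ndm/K$ in Stage 1 and $Nd/(N-T)$ in Stage 3. It also sends at most $2Nd/(N-T)$ in each of the $2J+1$ conversions.

Online, it sends $dm$ in Stage 1 and $Nd/K$ when dealing $\ell_i$. It also sends at most $d$ in each conversion and at final recovery.

Multiplying by $N$ gives the two bounds. Finally, (3) implies $N>3T$, so $N/(N-T)<3/2$, and the total is linear in $N$ when $K=\Theta(N)$. □
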